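# Correlated clocks for Mean Field Control: bounded fluctuations for nondegenerate Piecewise Deterministic Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean field control for switching devices is usually implemented with independent random clocks, and the total output of $N$ devices then fluctuates on the scale $\sqrt N$. We show that correlation can remove these fluctuations without changing the law of any device. Consider $N$ Piecewise Deterministic Markov Processes on a finite horizon, possibly all different, with uniformly bounded scalar outputs, output speeds and jump intensities. If the average jump activity of the outputs is bounded below at all times, some coupling keeps the total output almost surely within a constant of its mean, uniformly in time and in $N$. The proof ends with a nonconstructive fixed point argument.

In the control problem of Séguret, Le Corre and Oudjane, coupling the clocks and initial states reduces the gap to the mean field value to $O(N^{-2})$ under this nondegeneracy condition, and to $O(N^{-2}\log^3N)$ without it. If the aggregate cost is strongly convex and the net switching flux is not identically zero, no coupling beats the order $N^{-2}$, and independent agents cannot beat $N^{-1}$. Finally, for finitely supported laws on paths of uniformly bounded variation, the best possible uniform bound is of order $\log N$.

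## 1 Introduction

This paper concerns large populations of devices that switch between a few operating modes and interact through their total output. The standard example is a fleet of electric vehicles whose consumption must follow a target. In the mean field approach, a planner computes a randomized switching rule for one representative device, and every device applies it [17, 21]. The randomness is introduced on purpose, to prevent synchronization. Its price is a tracking error of order $N^{-1/2}$ per device.

Séguret, Le Corre and Oudjane [21] model each device as a Piecewise Deterministic Markov Process (PDMP for short) [9] with controlled jump intensities, and solve the limiting Mean Field Control problem by a decentralized dual algorithm. The cost of returning to $N$ agents has been quantified in other models [6, 7, 18]. These works use independent individual noises, and the rate in regular situations is $N^{-1}$. In deterministic nonconvex problems, the Shapley–Folkman lemma [23] improves on independent randomization when the aggregate has a small dimension $q$ [1, 3, 11]. For smooth costs, Bonnans et al. [5] obtain a gap $O(\min(q,N)/N^2)$. A consumption profile in continuous time has $q=\infty$, so this bound is again $O(N^{-1})$.

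We ask how accurately a finite population can realize a mean field solution when the law of each agent is prescribed but the dependence between agents is free. For real random variables this is the subject of joint mixability [14]. For processes, antithetic couplings are used to reduce simulation variance [8, 16, 20], and Array-RQMC [15] couples many copies of a discrete-time chain step by step. Two difficulties arise in continuous time. Small errors made at each step accumulate, and correcting them by feedback changes the laws of the agents.

The first contribution overcomes both difficulties. For PDMPs with bounded data and nondegenerate jump activity, we obtain a coupling with the exact path laws whose total output stays within a constant of its mean. We design a feedback that changes the probability of every discretized individual path by a factor close to one, and then cancel this distortion by a fixed point argument. The second contribution determines the $N$-agent gap for the problem of [21]. It has exact order $N^{-2}$ under nondegeneracy, strong convexity and nonzero net flux. Finally, a logarithmic Shapley–Folkman theorem for paths of bounded variation covers degenerate controls. Its sharpness shows that bounded intensities cannot be replaced by a bounded number of jumps.

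Several tools are borrowed. The rounding lemma is the vertex argument of [2, 10, 23], and the hyperbolic cosine potential comes from [22]. The logarithmic upper bound adapts the halving argument of Bohus [4]. The lower bound adapts the three permutations of Newman, Neiman and Nikolov [19] and the martingale used by Franks [12] to analyze them.

Section 2 states the results. Section 3 constructs the bounded coupling, Section 4 treats paths of bounded variation, and Section 5 estimates the gap. Section 6 gives applications to smart charging. The logarithmic lower bound is proved in Appendix A.

**Notation.** Let $I$ be a finite set, $\mathcal X:=I\times[0,1]$ and $T>0$. The set $\mathfrak A$ consists of the continuous maps $\alpha:[0,T]\times\mathcal X\to\mathbb R_+^I$ with $\alpha_i(\cdot,i,\cdot)=0$. For a càdlàg function $y$, $\|y\|_{BV}$ is $|y(0)|$ plus the total variation of $y$ on $[0,T]$. We write $\operatorname{osc}F:=\max F-\min F$. A *coupling* of processes is a joint law whose marginals are their prescribed laws on path space.

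## 2 Problem formulation and main results

### Motivation

Let $b\in C^1(\mathcal X)$ vanish at $z=0$ and $z=1$. Let $\Phi_t$ be the flow on $\mathcal X$ that keeps the mode $i$ fixed and solves $\dot z=b(i,z)$. For $\alpha\in\mathfrak A$, a PDMP$(b,\alpha)$ follows $\Phi$ and jumps from $(i,z)$ to $(j,z)$ with intensity $\alpha_j(t,i,z)$. For a vehicle, $i$ is the charging mode and $z$ the state of charge.

The output of an agent is $p(t,X_t)$, where $p\in C^1([0,T]\times\mathcal X)$. Set $\dot p:=\partial_tp+b\,\partial_zp$ and

$$
B^\alpha(t,i,z):=\sum_j\alpha_j(t,i,z)\big(p(t,j,z)-p(t,i,z)\big),
$$

$$
\Gamma^\alpha(t,i,z):=\sum_j\alpha_j(t,i,z)\big(p(t,j,z)-p(t,i,z)\big)^2 .
$$

These are the *net switching flux* and the *jump activity*.

Each agent generates its jumps from a sequence of exponential clocks. Any coupling of the paths can be realized through the clocks and initial states, by drawing them from their conditional law given the path. They can be distributed before time $0$, after which no communication is needed.

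### Problem formulation

Fix an initial law $m^0$, and let $X^\alpha$ be a PDMP$(b,\alpha)$ started from $m^0$. The individual cost and the mean field value of [21] are

$$
G(\alpha,X):=\int_0^T\Big[c(t,X_t)+\sum_jl(\alpha_j(t,X_t))\Big]dt+g(X_T),
$$

$$
J_*:=\min_{\alpha\in\mathfrak A}\Big\{\int_0^Tf\big(t,\mathbb E\,p(t,X^\alpha_t)\big)dt+\mathbb E\,G(\alpha,X^\alpha)\Big\}.
$$

For $\alpha^1,\dots,\alpha^N\in\mathfrak A$ and a coupling $(X^1,\dots,X^N)$ of the processes $X^{\alpha^n}$, define

$$
P_t:=\frac1N\sum_np(t,X^n_t),\qquad J^N:=\mathbb E\Big[\int_0^Tf(t,P_t)\,dt+\frac1N\sum_nG(\alpha^n,X^n)\Big].
$$

Let $J^N_*$ be the infimum of $J^N$ over all controls and couplings. Let $J^N_{\rm ind}$ be the infimum when the agents are independent.

### General assumptions

For the control problem we keep the hypotheses of [21].

**Assumption 1.** The functions $b$ and $p$ are as above, and $c$ and $g$ are $C^1$.

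**Assumption 2.** The function $f$ is measurable in $t$, and strictly convex and $C^2$ in its second variable $v$. For some $C_f>0$, we have $\partial_v^2f\le C_f$ and $v^2/(2C_f)-C_f\le f(t,v)\le C_fv^2/2+C_f$.

**Assumption 3.** The function $l\in C^1(\mathbb R_+)$ is increasing, strongly convex with modulus $\kappa_l>0$, and of at most quadratic growth, with $l(0)=0$. We set $H(y):=\sup_{a\ge0}(ay-l(a))$.

We denote by $\bar\alpha\in\mathfrak A$ the optimal control constructed in [21], and put $\bar X:=X^{\bar\alpha}$ and $\bar v(t):=\mathbb E\,p(t,\bar X_t)$.

The main theorem involves no optimization, and allows every agent to have its own data.

**Theorem 2.1.** *For all $A\ge1$, $\sigma\in(0,1]$ and $T>0$, there is a constant $C=C(A,\sigma,T)$ with the following property. For $n=1,\dots,N$, let $X^n$ be a PDMP$(b^n,\alpha^n)$ with an arbitrary initial law, output function $p^n$ and jump activity $\Gamma^n$. Suppose that*

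$$
0\le p^n\le1,\qquad|\dot p^n|\le A,\qquad\sum_j\alpha^n_j\le A, \tag{2.1}
$$

$$
\frac1N\sum_n\mathbb E\,\Gamma^n(t,X^n_t)\ge\sigma\quad\text{for all }t\in[0,T]. \tag{2.2}
$$

*Then there is a coupling of $X^1,\dots,X^N$ under which, almost surely,*

$$
\sup_{t\in[0,T]}\Big|\sum_{n=1}^N\big(p^n(t,X^n_t)-\mathbb E\,p^n(t,X^n_t)\big)\Big|\le C .
$$

**Theorem 2.2.** *Under Assumptions 1–3, the following hold with positive constants $C,c_0$ independent of $N$.*

*(i) We have $0\le J^N_*-J_*\le CN^{-2}\log^3(2N)$.*

*(ii) If $\mathbb E\,\Gamma^{\bar\alpha}(t,\bar X_t)>0$ for all $t\in[0,T]$, then $J^N_*-J_*\le CN^{-2}$.*

*(iii) If $\partial_v^2f\ge\kappa>0$ and $\beta(t):=\mathbb E\,B^{\bar\alpha}(t,\bar X_t)$ is not identically zero, then for all large $N$,*

$$
J^N_*-J_*\ge c_0N^{-2},\qquad c_0N^{-1}\le J^N_{\rm ind}-J_*\le CN^{-1}.
$$

*The upper bounds are obtained with every agent using $\bar\alpha$.*

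**Theorem 2.3.** *(i) Any $N$ finitely supported laws on càdlàg functions of bounded variation admit a coupling $(y^1,\dots,y^N)$ with the following property. With $V:=\max_n\|y^n\|_{BV}$ and $\mathcal E:=\sum_n(y^n-\mathbb Ey^n)$,*

$$
\sup_t\mathbb E\,\mathcal E(t)^2\le361\log_2(2N)\,\mathbb EV^2,\qquad\sup_t|\mathcal E(t)|\le19\log_2(2N)\,\|V\|_{L^\infty}\ \text{ a.s.}
$$

*(ii) Both orders in $N$ are optimal. Moreover, for $T=3$ and every large $N$, there is a law on counting paths with at most three jumps and a constant mean jump rate in $(1/3,1]$ such that every coupling of $N$ copies satisfies, almost surely,*

$$
\sup_t|\mathcal E(t)|\ge c_0\log N,\qquad\int_0^3\mathcal E(t)^2dt\ge c_0\log N .
$$

*Here $c_0>0$ is universal.*

**Remark 2.1.** In a coupling, agent $n$ has intensity $\alpha^n$ with respect to its own history, but in general not with respect to the joint history. The results therefore concern randomness that the planner generates. Initial states that are known but cannot be chosen are covered by taking Dirac initial laws in Theorem 2.1. The appropriate $m^0$ is then their empirical measure.

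**Remark 2.2.** Consider the minimization of $F(\frac1N\sum_ny^n)+\frac1N\sum_nc_n(y^n)$ over arbitrary sets of càdlàg profiles that are uniformly bounded in $BV$, where $F$ has a Lipschitz gradient on $L^2(0,T)$. By Theorem 2.3(i) and Taylor's formula, the randomization gap of [5] is $O(N^{-2}\log N)$, although the aggregate is infinite dimensional.

## 3 Coupling approach

We first work with finite trees. Let $K\ge1$ and $h:=T/K$. Agent $n$ is described by a finite set $\Omega^n$ of sequences $(\omega_0,\dots,\omega_K)$, carrying a probability with full support. Let $\mathcal F_k$ be generated by $\omega_0,\dots,\omega_k$. A distinguished symbol $*$ means that no jump occurs, and $\iota_k:=\mathbf 1\{\omega_k\ne*\}$ for $k\ge1$. The output $\xi^n_k\in[0,1]$ is $\mathcal F_k$-measurable. We write $\Delta\xi_k:=\xi_k-\xi_{k-1}$, and omit $n$ when a single agent is involved.

The family is called *$(A,\sigma)$-regular* if, for every agent and every $k\ge1$,

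$$
|\Delta\xi_k|\le\iota_k+Ah,\qquad\mathbb E[\iota_k\mid\mathcal F_{k-1}]\le Ah,\qquad\sum_n\mathbb E(\Delta\xi^n_k)^2\ge\sigma Nh. \tag{3.1}
$$

For a probability $\pi$ on $\prod_n\Omega^n$, we denote its marginals by $\pi^n$. The first result controls the total output at the price of a small distortion of the laws.

**Theorem 3.1.** *Let $A\ge1$, $\sigma,\delta\in(0,1]$ and $T>0$. There are $L\ge1$ and $N_0$, depending only on these numbers, with the following property. Let $N\ge N_0$ and $K=\lfloor NT/L\rfloor$, and consider an $(A,\sigma)$-regular family with laws $\rho^n$. Then there is a probability $\pi$ with $|\pi^n-\rho^n|\le\delta\rho^n$ pointwise, such that $\pi$-a.s., for all $k$,*

$$
\Big|\sum_n(\xi^n_k-\mathbb E_{\rho^n}\xi^n_k)\Big|\le1,\qquad\sum_n\iota^n_k\le6AL .
$$

The second result removes the distortion.

**Theorem 3.2.** *Let $L,N_0$ be given by Theorem 3.1 for the parameters $3A$, $\sigma/2$ and $\delta=1/3$. Let $N\ge N_0$ and $K=\lfloor NT/L\rfloor$, and consider an $(A,\sigma)$-regular family with laws $\mu^n$. Then there are a probability $\pi$ with $\pi^n=\mu^n$ and deterministic numbers $r_k$ such that $\pi$-a.s., for all $k$,*

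$$
\Big|\sum_n\xi^n_k-r_k\Big|\le1,\qquad\sum_n\iota^n_k\le18AL. \tag{3.2}
$$

We shall use the following form of a classical rounding argument.

**Lemma 3.1.** *Let $\nu^1,\dots,\nu^N$ be probabilities on finite sets, and let $F_a(x)=\sum_nF^n_a(x^n)$ for $a=1,\dots,q$.*

*(i) There is a finitely valued random tuple of probabilities $(\tilde\nu^n)$ with $\mathbb E\tilde\nu^n=\nu^n$, such that $\sum_n\int F^n_a\,d\tilde\nu^n=\sum_n\int F^n_a\,d\nu^n$ for all $a$, and at most $q$ of the $\tilde\nu^n$ are not Dirac masses.*

*(ii) There is a coupling of the $\nu^n$ under which $|F_a-\mathbb EF_a|\le a\max_n\operatorname{osc}F^n_a$ for all $a$.*

*Proof.* (i) The tuples of probabilities with the prescribed $q$ sums form a polytope, defined by nonnegativity and $N+q$ linear equations. A vertex has at most $N+q$ nonzero coordinates, hence at most $q$ non-Dirac components. Write $(\nu^n)$ as an average of vertices. Note that a component which was already a Dirac mass is unchanged.

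(ii) Apply (i) successively with the lists $(F_1,\dots,F_q)$, $(F_1,\dots,F_{q-1})$, and so on down to the empty list. All components end as Dirac masses, and their means are preserved. The sum associated with $F_a$ is unchanged until the list $(F_1,\dots,F_a)$ has been used. After that step, at most $a$ components can still move. ∎

### 3.1 Proof of Theorem 3.1

In this proof $\mathbb E$ always refers to the laws $\rho^n$. For large $N$ we have $L\le Nh\le2L$.

**Step 1: individual estimates.** Put $\varepsilon_k:=\iota_k+Ah$, so that $\mathbb E[\varepsilon_k\mid\mathcal F_{k-1}]\le2Ah$. Within an atom of $\mathcal F_{k-1}$, an $\mathcal F_k$-measurable function $F$ is constant on $\{\iota_k=0\}$. Therefore

$$
\big|F-\mathbb E[F\mid\mathcal F_{k-1}]\big|\le\min(1,\varepsilon_k)\operatorname{osc}F. \tag{3.3}
$$

Let $R:=\lceil8A^2T/\sigma\rceil$, and define

$$
\psi_k:=\big(\xi_k-\mathbb E[\xi_k\mid\mathcal F_{k-1}]\big)\mathbf 1\{\iota_1+\dots+\iota_{k-1}<R\},
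$$

$$
d_k:=\mathbb E[\Delta\xi_k\mid\mathcal F_{k-1}],\qquad s_k:=\mathbb E[\psi_k^2\mid\mathcal F_{k-1}]=\mathbb E[\psi_k\Delta\xi_k\mid\mathcal F_{k-1}].
$$

The transitions will be tilted in the direction $\psi_k$, so an agent is no longer steered after $R$ jump steps. We have $\mathbb E[\psi_k\mid\mathcal F_{k-1}]=0$. By (3.1) and (3.3),

$$
|d_k|\le2Ah,\quad0\le s_k\le2Ah,\quad|\psi_k|\le\min(1,\varepsilon_k),\quad\sum_k|\psi_k|\le R+AT. \tag{3.4}
$$

The conditional variance of $\xi_k$ is at most $2Ah$. By Markov's inequality, the indicator in $\psi_k$ vanishes with probability at most $AT/R$. Hence

$$
\mathbb Es_k\ge\mathbb E(\Delta\xi_k)^2-4A^2h^2-2A^2Th/R .
$$

As soon as $h\le\sigma/(16A^2)$, this gives

$$
\sum_n\mathbb Es^n_k\ge\sigma Nh/2. \tag{3.5}
$$

**Step 2: forecasts.** Small tilts will suffice only if the total drift and the total variance stay close to their means at all future steps. We therefore track their forecasts. Enumerate the $2K$ functions $d^n_k/(2Ah)$ and $s^n_k/(2Ah)$ as $Q^n_1,\dots,Q^n_{2K}$, in the same order for every $n$. They take values in $[-1,1]$. Set

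$$
M^n_k:=\big(\mathbb E[Q^n_a\mid\mathcal F_k]-\mathbb EQ^n_a\big)_{a\le2K},\qquad M_k:=\sum_nM^n_k .
$$

By (3.3),

$$
\|\Delta M^n_k\|_\infty\le2\min(1,\varepsilon^n_k). \tag{3.6}
$$

On $\mathbb R^{2K}$ consider $\Psi(x):=L^2\log\sum_a2\cosh(x_a/L^2)$. It satisfies $\|\nabla\Psi\|_1\le1$ and

$$
\|x\|_\infty\le\Psi(x)\le\|x\|_\infty+L^2\log(4K).
$$

Its second derivative in a direction $u$ is $L^{-2}$ times the variance of a variable taking the values $\pm u_a$. Thus

$$
\Psi(x+u)\le\Psi(x)+\nabla\Psi(x)\cdot u+\frac{\|u\|_\infty^2}{2L^2}. \tag{3.7}
$$

**Step 3: the construction.** Write

$$
e_k:=\sum_n(\xi^n_k-\mathbb E\xi^n_k),\qquad D_k:=\sum_n(d^n_k-\mathbb Ed^n_k),\qquad S_k:=\sum_ns^n_k .
$$

Let $\pi$ be the law of the output of the following procedure.

> **Algorithm 1** (Balanced sampling)
>
> 1. Draw $(\omega^n_0)_n$ from the initial laws, coupled by Lemma 3.1(ii). The list consists of $\sum_n\xi^n_0$, followed by the $2K$ coordinates of $M_0$.
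> 2. For $k=1,\dots,K$:
>    - Set $\theta_k:=-(e_{k-1}+D_k)/S_k$.
>    - Give agent $n$ the transition law $(1+\theta_k\psi^n_k)\,\rho^n(\,\cdot\mid\omega^n_0,\dots,\omega^n_{k-1})$.
>    - Draw $(\omega^n_k)_n$ from these laws, coupled by Lemma 3.1(ii) with $F_1=\sum_n\xi^n_k$, $F_2=\sum_n\iota^n_k$ and $F_3=\nabla\Psi(M_{k-1})\cdot\Delta M_k$.

We choose the constants in the following order:

$$
C_1:=\frac{32A^2}\sigma,\qquad C_2:=\frac{16A}\sigma+12+128A^2,\qquad C_3:=e^{C_1T}(5+C_2),
$$

$$
\bar\theta:=\frac{\delta}{2(R+AT)}\le\frac12,\qquad L:=\frac{4(1+2ATC_3)}{\sigma\bar\theta}.
$$

Finally, $N_0$ is chosen so that $N\ge N_0$ implies $K\ge1$, $h\le\sigma/(16A^2)$ and $2+L^2\log(4K)\le K$.

**Step 4: stability.** We prove by induction that the algorithm is well defined and that, for every outcome,

$$
|e_k|\le1,\qquad\Psi_k:=\Psi(M_k)\le e^{C_1kh}(5K+C_2k)\le C_3K. \tag{3.8}
$$

For $k=0$, Lemma 3.1(ii) gives $|e_0|\le1$ and $\|M_0\|_\infty\le4K+2$. Hence $\Psi_0\le5K$.

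Assume (3.8) at step $k-1$. The functions $d_k$ and $s_k$ are $\mathcal F_{k-1}$-measurable. So $D_k$ and $S_k-\sum_n\mathbb Es^n_k$, divided by $2Ah$, are coordinates of $M_{k-1}$. Both quantities are therefore bounded in absolute value by

$$
2Ah\Psi_{k-1}\le2ATC_3\le\sigma Nh/4 .
$$

By (3.5), $S_k\ge\sigma Nh/4$, and

$$
|\theta_k|\le\frac{4(1+2Ah\Psi_{k-1})}{\sigma Nh}\le\bar\theta. \tag{3.9}
$$

In particular, the tilted transitions are probabilities.

Under these transitions, the mean of $e_k$ is $e_{k-1}+D_k+\theta_kS_k=0$. Lemma 3.1(ii) then gives $|e_k|\le1$. The mean of $F_2$ is at most $2ANh$, so

$$
\sum_n\iota^n_k\le2ANh+2\le6AL .
$$

With (3.6), this yields $\|\Delta M_k\|_\infty\le16AL$.

The contribution of agent $n$ to $F_3$ is bounded by $2$ in absolute value and is centered under the untilted transition. By (3.4), its tilted mean is at most $4Ah|\theta_k|$. Lemma 3.1(ii) and (3.9) give

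$$
F_3\le4ANh|\theta_k|+12\le\frac{16A}\sigma(1+2Ah\Psi_{k-1})+12 .
$$

Inserting these bounds in (3.7), we obtain

$$
\Psi_k\le(1+C_1h)\Psi_{k-1}+C_2 .
$$

This proves (3.8), and with it the two almost sure bounds of the theorem.

**Step 5: the marginals.** Fix $n$ and $w\in\Omega^n$. Condition on any joint past in which agent $n$ has followed $w$ up to step $k-1$. By (3.9), the probability that it then chooses $w_k$ lies between the two numbers

$$
\big(1\pm\bar\theta|\psi^n_k(w)|\big)\,\rho^n(w_k\mid w_0,\dots,w_{k-1}).
$$

These bounds do not depend on the other agents. Multiplying them over $k$ and using (3.4), we get

$$
1-\delta/2\le\pi^n(w)/\rho^n(w)\le e^{\delta/2}\le1+\delta .\qquad∎
$$

### 3.2 Proof of Theorem 3.2

We look for input laws that the construction distorts exactly into the $\mu^n$. Let $\mathcal K$ be the compact convex set of tuples of probabilities $\rho=(\rho^n)$ with $|\rho^n-\mu^n|\le\mu^n/2$ pointwise. Conditional probabilities under $\rho^n$ are at most three times those under $\mu^n$. Expectations of nonnegative functions are at least half those under $\mu^n$. Every $\rho\in\mathcal K$ thus defines a $(3A,\sigma/2)$-regular family.

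Let $\mathcal G(\rho)$ be the set of probabilities $\pi$ on $\prod_n\Omega^n$ such that:

- $|\pi^n-\rho^n|\le\mu^n/2$ for all $n$;
- (3.2) holds $\pi$-a.s. with $r_k=\sum_n\mathbb E_{\rho^n}\xi^n_k$.

This set is convex. It is nonempty by Theorem 3.1, since $\rho^n/3\le\mu^n/2$.

The graph of $\mathcal G$ is closed. Indeed, let $\rho_j\to\rho$ and $\pi_j\to\pi$ with $\pi_j\in\mathcal G(\rho_j)$. The first condition passes to the limit. A configuration charged by $\pi$ is charged by $\pi_j$ for all large $j$, so the second condition passes to the limit too.

The correspondence

$$
\rho\longmapsto\big\{(\rho^n+\mu^n-\pi^n)_n:\ \pi\in\mathcal G(\rho)\big\}
$$

maps $\mathcal K$ to nonempty convex subsets of $\mathcal K$. Its graph is closed, because the probabilities $\pi$ range over a compact set. Kakutani's theorem [13] states that such a correspondence on a nonempty compact convex subset of a Euclidean space has a fixed point. At a fixed point $\rho$, some $\pi\in\mathcal G(\rho)$ satisfies $\pi^n=\mu^n$ for all $n$. ∎

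### 3.3 Proof of Theorem 2.1

Take $L$ from Theorem 3.2 for the parameters $(2A,\sigma/2)$, and let $K=\lfloor NT/L\rfloor$ and $t_k:=kh$. We may assume that $N$ exceeds a threshold depending only on $(A,\sigma,T)$, since the deviation is always at most $N$.

We encode each agent as a finite tree. Write $[x]:=h\lfloor x/h\rfloor$. If $k\ge1$ and $X$ has no jump in $(t_{k-1},t_k]$, set $\omega_k:=*$. In all other cases, including $k=0$, record the rounded outputs that would follow in the absence of further jumps:

$$
\omega_k:=\Big(\big[p(t_j,\Phi_{t_j-t_k}(X_{t_k}))\big]\Big)_{k\le j\le K}.
$$

Only finitely many sequences occur, and we keep those of positive probability. The value $\xi_k:=[p(t_k,X_{t_k})]$ can be read from the latest recorded list, so it is $\mathcal F_k$-measurable. The first two conditions of (3.1) hold with $2A$, by (2.1).

For the third condition, let $n_k$ be the number of jumps in $(t_{k-1},t_k]$, and let $q_k$ be the sum of the squared output jumps in this interval. The variable $n_k$ is stochastically dominated by a Poisson variable of mean $Ah$. On $\{n_k=1\}$, the increment $\Delta\xi_k$ differs from the output jump by at most $2Ah$, so $(\Delta\xi_k)^2\ge q_k-4Ah$. On $\{n_k\ge2\}$, we have $q_k\le n_k(n_k-1)$. Consequently,

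$$
\mathbb E(\Delta\xi_k)^2\ge\mathbb Eq_k-5A^2h^2=\int_{t_{k-1}}^{t_k}\mathbb E\,\Gamma(t,X_t)\,dt-5A^2h^2 .
$$

By (2.2), the family is $(2A,\sigma/2)$-regular once $h\le\sigma/(10A^2)$.

Draw the sequences from the probability of Theorem 3.2. Then draw each $X^n$ from its conditional law given its sequence. Each $X^n$ has exactly its prescribed law. For $t\in[t_{k-1},t_k]$,

$$
\Big|\sum_np^n(t,X^n_t)-r_{k-1}\Big|\le1+Nh+ANh+\sum_n\iota^n_k\le41AL .
$$

The mean of the sum satisfies the same inequality. The theorem follows, with $C=82AL$ for large $N$. ∎

## 4 Paths of bounded variation

*Proof of Theorem 2.3(i).* We refine the laws in rounds. At the beginning of a round, let $\nu^n$ be the current laws and $W:=\max_n\int\|y\|_{BV}\,d\nu^n$. Let $\mathcal N$ be the set of non-Dirac components and $m:=|\mathcal N|$.

Suppose that $m\ge4$, and put $q:=\lfloor m/4\rfloor\ge m/8$. Let $w_y(t)$ be the variation of $y$ on $[0,t]$, and set

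$$
U(t):=\sum_{n\in\mathcal N}\int w_y(t)\,d\nu^n(y),\qquad\tau_a:=\inf\{t:U(t)\ge(a-1)U(T)/q\},\quad1\le a\le q .
$$

The intervals $I_a:=[\tau_a,\tau_{a+1})$ for $a<q$, together with $I_q:=[\tau_q,T]$, partition $[0,T]$. We discard the empty ones. Since $U$ is right-continuous, it increases by at most $U(T)/q\le8W$ on each interval.

Apply Lemma 3.1(i) to the components in $\mathcal N$, with the functions

$$
y\mapsto y(\tau_a),\qquad y\mapsto o_a(y):=\sup_{t\in I_a}w_y(t)-w_y(\tau_a).
$$

At most $2q\le m/2$ components remain non-Dirac. For $t\in I_a$ we have $|y(t)-y(\tau_a)|\le o_a(y)$, and therefore

$$
\Big|\sum_{n\in\mathcal N}\int y(t)\,d(\tilde\nu^n-\nu^n)\Big|\le\sum_{n\in\mathcal N}\int o_a\,d(\tilde\nu^n+\nu^n)\le16W .
$$

If $m\le3$, sample the remaining components independently. This changes the total mean by at most $3W+3V$.

The procedure ends after at most $\log_2(2N)$ rounds. The successive laws form a martingale, so $\nu^n$ is the conditional law of the final path $y^n$ given the earlier rounds. In particular, the marginals are correct, and $W$ is at most the conditional expectation of $V$.

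Thus $\mathcal E(t)$ is a sum of at most $\log_2(2N)$ martingale increments, each bounded by $16W+3V$ uniformly in $t$. Orthogonality gives the first estimate, and the triangle inequality gives the second. ∎

## 5 The N-agent gap

We use the following facts from [21, Theorem 3.2, Lemmas 3.5 and A.2]. There is $\lambda\in L^2(0,T)$ such that $\bar v$ minimizes $v\mapsto\int_0^T(f(t,v)-\lambda v)\,dt$. Hence $\lambda(t)=\partial_vf(t,\bar v(t))$ a.e. There is also a continuous function $\varphi$ with $\varphi(T,\cdot)=g$, absolutely continuous along the flow, whose derivative along the flow in mode $i$ is

$$
\sum_{j\ne i}H(\varphi_i-\varphi_j)-c-\lambda p,\qquad\varphi_i:=\varphi(t,i,z).
$$

Finally, $\bar\alpha_j(t,i,z)=H'(\varphi_i-\varphi_j)$.

**Lemma 5.1.** *If $\partial_v^2f\ge\kappa\ge0$, then for all controls and couplings,*

$$
J^N-J_*\ge\frac\kappa2\,\mathbb E\int_0^T|P_t-\bar v(t)|^2dt+\frac{\kappa_l}{2N}\sum_n\mathbb E\int_0^T|\alpha^n-\bar\alpha|^2(t,X^n_t)\,dt. \tag{5.1}
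$$

*If every agent uses $\bar\alpha$, then*

$$
J^N-J_*\le\frac{C_f}2\int_0^T\operatorname{Var}(P_t)\,dt. \tag{5.2}
$$

*Proof.* Decompose $\varphi(t,X^\alpha_t)$ into its variation along the flow and its jumps, and take expectations. This gives

$$
\begin{aligned}
&\mathbb E\Big[G(\alpha,X^\alpha)+\int_0^T\lambda(t)p(t,X^\alpha_t)\,dt\Big]-\int\varphi(0,\cdot)\,dm^0\\
&\qquad=\mathbb E\int_0^T\sum_{j\ne i}\big[l(\alpha_j)+H(\varphi_i-\varphi_j)-\alpha_j(\varphi_i-\varphi_j)\big]dt,
\end{aligned}
$$

where $(i,z)=X^\alpha_t$. Each bracket on the right vanishes at $\alpha_j=\bar\alpha_j$ and is at least $\frac{\kappa_l}2|\alpha_j-\bar\alpha_j|^2$. Average over the agents, subtract the identity for $\bar\alpha$, and use

$$
f(t,P_t)-f(t,\bar v)\ge\lambda(P_t-\bar v)+\tfrac\kappa2|P_t-\bar v|^2 .
$$

This proves (5.1). If every agent uses $\bar\alpha$, then $\mathbb EP_t=\bar v(t)$, and (5.2) follows from Taylor's formula. ∎

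*Proof of Theorem 2.2.* (i) Nonnegativity follows from (5.1). For the upper bound, draw $N^2$ independent copies of $\bar X$, and give each agent the uniform law on its own group of $N$ copies. Conditionally on this sample, select one copy per agent by applying Theorem 2.3(i) to the output paths. The choices involved are made in finite dimensional polytopes and can be taken Borel in the sample. Each selected process has the law of $\bar X$.

The conditional mean of the total output has variance at most $\|p\|_\infty^2$. Moreover, $V\le C(1+\max_nK_n)$, where $K_n$ is the number of jumps of agent $n$. Each $K_n$ is stochastically dominated by a fixed Poisson variable, so a union bound gives $\mathbb EV^2\le C\log^2(2N)$. Hence $\operatorname{Var}(NP_t)\le C\log^3(2N)$, and (5.2) applies.

(ii) The function $t\mapsto\mathbb E\,\Gamma^{\bar\alpha}(t,\bar X_t)$ is continuous, so its minimum is positive. After an affine normalization of $p$, Theorem 2.1 gives a coupling with $|P_t-\bar v(t)|\le C/N$. We conclude by (5.2).

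(iii) Consider controls and couplings, along a sequence $N\to\infty$, for which $J^N\to J_*$. By (5.1) and the Cauchy–Schwarz inequality,

$$
\eta_N:=\frac1N\sum_n\mathbb E\int_0^T\sum_j|\alpha^n_j-\bar\alpha_j|(t,X^n_t)\,dt\longrightarrow0 .
$$

Two PDMPs with intensities $\alpha^n$ and $\bar\alpha$ can be run together so that they separate at rate $\sum_j|\alpha^n_j-\bar\alpha_j|$. The total variation distance between the laws of $X^n$ and $\bar X$, averaged over $n$, is therefore at most $\eta_N$. The expected total number of jumps is at most $CN$.

Put

$$
\mathcal E(t):=N(P_t-\bar v(t)),\qquad u_t:=\frac1N\sum_n\dot p(t,X^n_t)-\bar v'(t).
$$

The function $\bar v'(t)=\mathbb E\,\dot p(t,\bar X_t)+\beta(t)$ is continuous. Hence $|u_t|\le C$, and $\mathbb Eu_t\to-\beta(t)$ uniformly in $t$. Between jumps, $\mathcal E'=Nu$.

Fix $\epsilon>0$, and cut $[0,T]$ into $\lceil N/\epsilon\rceil$ windows of equal length $\tau$. On a window $[s,s+\tau]$ in which no agent jumps, uniform continuity shows that $u$ varies by at most a deterministic $\zeta_N\to0$. A $C^1$ function whose derivative has absolute value at least $a$ on such a window has squared integral at least $a^2\tau^3/12$. Thus, on that window,

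$$
\int_s^{s+\tau}\mathcal E^2\,dt\ge\frac{N^2\tau^3}{12}(|u_s|-\zeta_N)_+^2 .
$$

The expected number of windows containing a jump is at most $CN$. Summing over the windows, and using Jensen's inequality and $N\tau\to\epsilon T$, we find

$$
\liminf_N\mathbb E\int_0^T\mathcal E^2\,dt\ge\frac{(\epsilon T)^2}{12}\Big(\int_0^T\beta^2dt-C\epsilon\Big).
$$

The right side is positive for small $\epsilon$. By (5.1), $N^2(J^N-J_*)$ cannot tend to zero along any sequence $N\to\infty$. This proves the bound on $J^N_*$.

For independent agents, the same total variation estimate gives

$$
N\,\mathbb E\int_0^T|P_t-\bar v|^2dt\ge\frac1N\sum_n\int_0^T\operatorname{Var}p(t,X^n_t)\,dt\longrightarrow\int_0^T\operatorname{Var}p(t,\bar X_t)\,dt .
$$

If the limit were zero, $p(\cdot,\bar X_\cdot)$ would almost surely equal the continuous function $\bar v$. It would then have no jumps, which forces $\beta\equiv0$. The limit is therefore positive, and (5.1) gives the lower bound on $J^N_{\rm ind}$. The upper bound follows from (5.2). ∎

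## 6 Applications to smart charging

### 6.1 A use case

We check the hypotheses of Theorem 2.2 on a two-mode model. Let $I=\{0,1\}$, with $b(0,\cdot)=0$ and $b(1,\cdot)>0$ on $(0,1)$. Assume that $m^0$ has full support in $\mathcal X$. Take

$$
p=b,\quad c=0,\quad l(a)=a^2/2,\quad g(i,z)=g_0(z)+\gamma i,\quad f(t,v)=\tfrac\kappa2(v-r(t))^2 .
$$

Here $g_0$ is $C^1$, the target $r$ is bounded and measurable, and $\gamma>0$ penalizes a vehicle that is still charging at time $T$.

At $z=0$ the flow is stationary and $p=0$. The difference $\Delta(t):=\varphi(t,1,0)-\varphi(t,0,0)$ therefore solves $\Delta'=\Delta|\Delta|/2$ with $\Delta(T)=\gamma$, and so it stays positive. For each $t$, it follows that $\bar\alpha_0(t,1,z)>0$ for small $z$. The paths without jumps show that $\bar X_t$ has full support. Hence $\mathbb E\,\Gamma^{\bar\alpha}(t,\bar X_t)>0$ for all $t$. Also, $\beta(T)=-\gamma\,\mathbb E\,b(\bar X_T)<0$.

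For every such target, the gap thus has exact order $N^{-2}$ with correlation and $N^{-1}$ without it.

If the terminal cost does not depend on the mode, as in the simulations of [21], then $\bar\alpha(T,\cdot)=0$ and Theorem 2.2(ii) does not apply. In that case we only prove the upper bound $O(N^{-2}\log^3N)$. We do not know whether condition (2.2) can be removed from Theorem 2.1.

### 6.2 Capacity constraints

**Corollary 6.1.** *Under Assumptions 1 and 3, let $D:[0,T]\to\mathbb R$, $\gamma>0$ and $\alpha,\alpha'\in\mathfrak A$ satisfy, for all $t$,*

$$
\mathbb E\,p(t,X^\alpha_t)\le D(t),\qquad\mathbb E\,\Gamma^\alpha(t,X^\alpha_t)>0,\qquad\mathbb E\,p(t,X^{\alpha'}_t)\le D(t)-\gamma .
$$

*For large $N$, there are controls and a coupling such that almost surely $P_t\le D(t)$ for all $t$, and*

$$
\frac1N\sum_n\mathbb E\,G(\alpha^n,X^n)\le\mathbb E\,G(\alpha,X^\alpha)+\frac CN .
$$

*Proof.* Theorem 2.1 provides one deviation bound $C_0$ for all populations in which at least half of the agents use $\alpha$ and the others use $\alpha'$. Give $\alpha'$ to exactly $\lceil C_0/\gamma\rceil$ agents. The mean total output is then at most $ND(t)-C_0$, so the constraint holds almost surely. Only a bounded number of individual costs have changed. ∎

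## A Appendix

### A.1 Proof of Theorem 2.3(ii)

The orders below are those of [19], and the martingale is a version of the one in [12].

Let $d:=\lfloor\log_3(2N)\rfloor$ and $\vartheta:=3^d/(2N)\in(1/3,1]$. For $u\in\{0,1,2\}^d$ and $i\in\{0,1,2\}$, let $k_i(u)$ be the integer with ternary digits $u_1+i,\dots,u_d+i$ modulo $3$, most significant first. For $s\in(0,1]$, set

$$
y_{u,s}(t):=\sum_{i=0}^2\mathbf 1\{t\ge i+3^{-d}(k_i(u)+s)\}.
$$

With probability $\vartheta$, an agent follows $y_{u,s}$, with $u$ and $s$ uniform and independent. Otherwise it follows the zero path. Its mean path is $\vartheta t$.

Fix any $N$ such paths, and let $\mathcal E(t):=\sum_ny^n(t)-3^dt/2$. For a word $v$ of length at most $d$, the jump times of its extensions fill an interval with endpoints $a_i(v)<b_i(v)$ in the block $[i,i+1]$. The increment

$$
\chi(v):=\mathcal E(b_i(v))-\mathcal E(a_i(v))
$$

is the number of selected paths whose word extends $v$, minus $3^{d-|v|}/2$. It does not depend on $i$, and $|\chi(v)|\ge1/2$.

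Define $Z(v):=\sum_i\big(\mathcal E(a_i(v))+\mathcal E(b_i(v))\big)$. For the empty word, $Z(\emptyset)=9\chi(\emptyset)$. In the three cyclic orders, the child $j-1$ precedes the child $j$ twice, and the child $j+1$ precedes it once. With digits taken modulo $3$, this gives

$$
Z(vj)-Z(v)=\chi(v(j-1))-\chi(v(j+1)).
$$

Let $w(v):=\max_j\chi(vj)-\min_j\chi(vj)$. The three increments above sum to zero, and their largest absolute value is $w(v)$. So one of them is at least $w(v)/2$, and their mean square is at least $w(v)^2/3$.

Since $\chi(v)=\sum_j\chi(vj)$, we have $w(v)\ge|\chi(vj)|-|\chi(v)|/3$. Along any branch $v_0,\dots,v_d$, it follows that

$$
\sum_{k<d}w(v_k)\ge\frac{d-|\chi(\emptyset)|}3. \tag{A.1}
$$

For the uniform bound, follow the branch with the largest increments. Since $|Z|\le6\|\mathcal E\|_\infty$ and $\chi(\emptyset)=\mathcal E(1)$, inequality (A.1) gives $12\|\mathcal E\|_\infty\ge(d-\|\mathcal E\|_\infty)/6$. Hence $\|\mathcal E\|_\infty\ge d/73$.

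Along a uniformly random branch, $Z$ is a martingale. By (A.1) and the Cauchy–Schwarz inequality,

$$
3^{-d}\sum_uZ(u)^2\ge81\chi(\emptyset)^2+\frac{(d-|\chi(\emptyset)|)_+^2}{27d}\ge\frac d{108}.
$$

The left side is at most $12\cdot3^{-d}\sum_k\mathcal E(k3^{-d})^2$, where the sum runs over the grid points of $[0,3]$.

The function $\mathcal E$ decreases by at most $1/2$ within a grid cell. At an interior grid point $t$, we therefore have $|\mathcal E|\ge|\mathcal E(t)|-1/2$ throughout one of the two adjacent cells. At the endpoints, $\mathcal E(0)=0$ and $\mathcal E(3)=3\mathcal E(1)$. Consequently

$$
d\le C\Big(1+\int_0^3\mathcal E^2dt\Big),
$$

which is the second bound.

Finally, fixing $s=1$ makes the law finitely supported and changes the mean of the sum by at most $1/2$. Both orders in part (i) are therefore optimal. ∎
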